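# Bounded Streaming Trigger Graphs: Decidable for One Object, Undecidable for Two

Claude

*Autonomous unpublished manuscript*

## Abstract

Streaming Trigger Graphs (STGs) are evaluation plans for Temporal Datalog with temporally stratified negation and no future dependencies. Old nodes of an STG can be forgotten, but the number of nodes needed at each time-point may still grow forever. We ask whether one can decide if a program has a single STG that is correct on all streams and has boundedly many nodes per time-point. Over a finite set of objects, such an STG exists exactly when a periodic one does. We prove that the problem is EXPSPACE-complete for one object, with offsets in unary, and undecidable for two objects, although the program is a finite automaton in both cases. The lower bounds use rules that have no positive condition. Without such rules, the problem is decidable over every finite set of objects.

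## 1 Introduction

Composite event recognition systems evaluate a fixed set of rules over an unbounded stream. Since the rules do not change, it is attractive to plan their evaluation once, before any event arrives. For Datalog, trigger graphs provide such plans (Tsamoura et al. 2021). Mantenoglou (2026) extends them to Streaming Trigger Graphs (STGs) for a temporal Datalog that embeds fragments of LARS and the Event Calculus. That work defines when one STG is correct for all streams, and shows that each node can be forgotten after a fixed delay.

Forgetting limits the age of the retained nodes, but not their number. A two-rule inertia program already needs $t-1$ nodes at time $t$ (Example 1). This raises a question that, to our knowledge, has not been studied: *can we decide whether a program has an STG, correct for all streams, with boundedly many nodes per time-point?*

The analogous question for Datalog concerns boundedness, which is undecidable (Gaifman et al. 1993) but trivial once the set of objects is fixed and finite. Fixing the objects turns a temporal program into a finite automaton, so one might expect our question to become decidable too. We show that two objects suffice to make it undecidable.

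We make three **contributions**. **First**, over a finite set of objects, every bounded STG can be replaced by a periodic one (Theorem 1). This yields decidability when every rule has a positive condition (Proposition 1). **Second**, for arbitrary programs over one object, with unary offsets, the problem is EXPSPACE-complete (Theorem 2). **Third**, over two objects it is undecidable, even for globally stratified programs whose only recursive predicate is monadic and linear (Theorem 3). Both lower bounds use rules without positive conditions.

## 2 Background

### 2.1 Temporal Datalog

A *rule* has the form $h(\mathbf X,T)\leftarrow L_1,\dots,L_m$, where $m\ge0$. Each condition $L_i$ is an atom $b_i(\mathbf X_i,T-o_i)$ or its negation, with an *offset* $o_i\ge0$ written in unary. Every object variable occurs in a positive condition. A *program* is a finite set of rules whose dependencies of offset 0 have no cycle through negation. This is the language of Mantenoglou (2026). A program is *globally stratified* if it has no cycle through negation even when all offsets are counted. Throughout, $d$ is the largest offset, or 1 if all offsets are 0.

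Predicates that occur in heads are *intensional*. The others are *extensional*, and their facts are *events*. Time-points are positive integers, and atoms at times $t\le0$ are false. Let $\Delta$ be a set of objects containing the constants of the program. A *stream over $\Delta$* is a set of events over $\Delta$, finitely many per time-point.

The perfect model $I_S$ of a program on a stream $S$ is computed time-point by time-point, and stratum by stratum within each time-point. Its facts at $t$ are a fixed function of the events at $t$ and its facts at $t-d,\dots,t-1$.

A program is *guarded* if every rule has a positive condition. Programs need not be guarded. For instance, the following rules identify time-point 1:

$$tick(T)\leftarrow.\qquad first(T)\leftarrow \mathsf{not}\ tick(T-1).\tag{1}$$

### 2.2 Streaming Trigger Graphs

**Definition 1 (Streaming Execution Graph).** A Streaming Execution Graph (SEG) $G$ for a program $P$ has nodes $v$, each labelled with a rule of $P$ and a time-point $t$. For each intensional condition of that rule, with predicate $b$ and offset $o$, node $v$ has:

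- a *p-edge* from one node for $b$ at time $t-o$, if the condition is positive;
- an *n-edge* from the set of all nodes for $b$ at time $t-o$, if it is negative.

There is no infinite backward path of p-edges. On a stream $S$, the set $v(S)$ contains the facts produced by the rule at $T=t$. Extensional conditions are evaluated in $S$, and intensional ones in the sources of the corresponding edges.

**Definition 2 (Streaming Trigger Graph).** $G$ is an *STG for $P$ over $\Delta$* if $S\cup\bigcup_v v(S)=I_S$ for every stream $S$ over $\Delta$.

These are the definitions of Mantenoglou (2026), with two conventions. First, an n-edge includes all matching nodes, as in the materialisation algorithm of that paper. Second, rules may mix extensional and intensional conditions. Separating the two kinds costs one copying node per extensional predicate and time-point.

*Ancestors* and *descendants* always refer to p-edges. The descendants of an empty node are empty.

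Let $v[S]$ be defined like $v(S)$, except that negative conditions are evaluated in $I_S$. Then $v[S]\subseteq I_S$, since $I_S$ is a model.

**Lemma 1 (Coverage).** *$G$ is an STG over $\Delta$ iff, for every stream $S$ over $\Delta$, every intensional fact of $I_S$ belongs to some $v[S]$.*

*Proof.* In an STG, the n-edges agree with $I_S$, so $v(S)=v[S]$. For the converse, use induction on time-points and strata. If the nodes of all earlier strata hold exactly the corresponding facts of $I_S$, then $v(S)=v[S]$ in the current stratum. These nodes therefore hold exactly the facts of that stratum. ∎

From now on, the content of a node means $v[S]$.

## 3 Bounded Streaming Trigger Graphs

**Definition 3 (Width and Periodicity).** The *width* of a SEG is the supremum, over $t$, of its number of nodes at time $t$. The SEG is *bounded* if its width is finite.

Number the nodes at each time-point. *Layer $t$* lists, for each node at time $t$, its rule and the numbers of the sources of its p-edges. A bounded SEG is *periodic* if, under some numbering, there are $m,\pi\ge1$ such that layers $t$ and $t+\pi$ coincide for all $t\ge m$.

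A node is never needed more than $d$ steps after its time-point. Thus, the bounded STGs are those for which forgetting keeps the retained graph bounded.

**Example 1 (Inertia).** Consider the safety rules of Mantenoglou (2026), for a single device:

$$safe(T)\leftarrow repair(T-1).\qquad safe(T)\leftarrow safe(T-1),\ \mathsf{not}\ warning(T-1).$$

Every node traces back to exactly one node for the first rule, and is empty unless a repair occurs at one particular time. A single repair at any time before $t$ makes $safe(t)$ true. Hence, every STG has at least $t-1$ nodes at time $t$.

**Example 2 (Bounded Recursion through Time).** Add the following rules to (1):

$$\begin{aligned}
&pick(T)\leftarrow first(T),\ switch(T). && up(T)\leftarrow first(T).\\
&on(T)\leftarrow \mathsf{not}\ \mathit{off}(T-1),\ \mathsf{not}\ pick(T). && up(T)\leftarrow up(T-1),\ on(T).\\
&\mathit{off}(T)\leftarrow \mathsf{not}\ on(T). && up(T)\leftarrow up(T-1),\ \mathit{off}(T).
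\end{aligned}$$

There are $2^{t-1}$ chains of rules from $up(1)$ to $up(t)$. On each stream, however, either $on$ or $\mathit{off}$ holds forever. Two chains therefore suffice, and the program has a bounded STG.

**Theorem 1 (Periodicity).** *Let $\Delta$ be finite. If $P$ has an STG over $\Delta$ of width at most $k$, then it has a periodic one of width at most $k$. Given $P$, $\Delta$ and $k$, it is decidable whether such an STG exists.*

*Proof.* There are finitely many layers with at most $k$ nodes. Consider a sequence of $t$ such layers, padded on the left with empty layers. The *snapshot* of a stream $S$ records the facts of $I_S$ and the node contents at the last $d$ time-points, with times taken relative to $t$. The *profile* of the sequence consists of its last $d$ layers and the set of snapshots of all streams over $\Delta$. There are finitely many profiles.

Call a next layer *admissible* if its p-edges are well formed and acyclic and, on every stream, its nodes cover the intensional facts at $t+1$. Admissibility and the resulting profile can be computed from the current profile, by trying every snapshot with every set of events. By Lemma 1, the STGs of width at most $k$ are the infinite paths from the initial profile in a computable finite graph. If there is an infinite path, there is an ultimately periodic one. ∎

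For guarded programs, the behaviour of Example 2 cannot occur. A *derivation* is a finite tree of rule instances whose bodies hold in $I_S$, with one child for each positive intensional condition. Its *span* is the difference between the latest and earliest times of its heads.

**Proposition 1 (Guarded Programs).** *A guarded program has a bounded STG over a finite $\Delta$ iff there is an $\ell$ such that, on every stream over $\Delta$, every true intensional fact has a derivation of span at most $\ell$. This property is decidable.*

*Proof.* Suppose that $\ell$ exists. We may remove repeated facts along the branches of a derivation. Since $\Delta$ is finite, this bounds its height by a constant. It suffices to create, at each time-point, a node for every tree of rules of at most that height.

Conversely, take a periodic STG with parameters $k,m,\pi$. Consider a backward path that descends more than $k\pi d$ time-points while staying above $m$. It visits two equally numbered nodes at distinct times that are congruent modulo $\pi$. Repeating the segment between them leads to a node at time at most $m$.

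Now delay any stream by $m$ time-points. As the program is guarded, the perfect model is delayed in the same way. All nodes at times up to $m$ are empty, and so are their descendants. Every true fact therefore has a derivation of span at most $k\pi d$, which can be shifted back to the original stream.

For decidability, consider a finite automaton that computes $I_S$ and nondeterministically chooses a cut-off time. It also computes the facts derivable using only rule instances after the cut-off. No $\ell$ exists iff the two sets of intensional facts can differ arbitrarily long after the cut-off. This holds iff some path from a cut-off to a difference contains a cycle. ∎

## 4 One Object

Over one object, all object arguments can be erased. We therefore consider programs whose atoms have only a time argument.

**Theorem 2 (One Object).** *With unary offsets, deciding whether a program has a bounded STG over one object is EXPSPACE-complete.*

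### 4.1 Lassos and Obstructions

A rule is *enabled* at $t$ if its extensional and negative conditions hold in $I_S$ for $T=t$. A *trace* is a word $w_1\cdots w_t$ over the alphabet $2^P$ that lists the rules enabled at times $1,\dots,t$ on some stream. Inclusion and intersection of words of equal length are taken letter by letter.

Any word $u$ over $2^P$ *derives* atoms as follows. The head of a rule in $u_i$ is derived at time $i$ once its positive intensional conditions have been derived. Let $A(u)$ record the atoms derived at the last $d$ time-points. Then $A(u)$ is the state reached on $u$ by a deterministic automaton $A$, whose state set we call $Q$. Moreover, $u\subseteq u'$ implies $A(u)\subseteq A(u')$.

The traces are the labels of the paths from the initial state of a finite graph $B$, whose states record the last $d$ time-points of $I_S$. If a trace $w$ leads to state $s$, then $A(w)$ is the intensional part $\bar s$ of $s$. Both $A$ and $B$ have at most exponential size.

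**Definition 4 (Lasso).** A word is an *$n$-lasso* if it is shorter than $n$, or has the form $xy^hz$ with $|x|=|y|=n$, $h\ge0$ and $|z|<2n$. A number $n\ge1$ is *good* if, for every trace $w$, some $n$-lasso $u\subseteq w$ satisfies $A(u)=A(w)$.

Every word shorter than $3n$ is an $n$-lasso, and so is every prefix of an $n$-lasso. In a lasso of length at least $2n$, we may assume that $n\le|z|<2n$. Consequently, there are at most $2^{4n|P|}$ $n$-lassos of each length. An $n$-lasso is also an $n'$-lasso for every multiple $n'$ of $n$, so multiples of good numbers are good.

**Lemma 2 (Lasso Criterion).** *$P$ has a bounded STG iff some number is good.*

*Proof.* Let $n$ be good. Create a node $(u,b)$ for every $n$-lasso $u$ and every predicate $b$ that $u$ derives at time $|u|$. Label it with a rule that first derives this atom in the fixpoint computation. Take its p-edges from the nodes of the appropriate prefixes of $u$, possibly $u$ itself. This SEG is bounded. Node $(u,b)$ is non-empty whenever $u$ is included in the trace, so Lemma 1 applies.

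Conversely, take a periodic STG with parameters $k,m,\pi$, and a stream with a trace $w$ of length $t$. Mark the non-empty nodes at the last $d$ time-points, together with all their ancestors. Let $u_i$ contain the rules of the marked nodes at time $i$. Then $u\subseteq w$ and $A(u)=A(w)$.

Let $C_i$ record which nodes at times $i+1,\dots,i+d$ are marked. For $m\le i\le t-d$, the pair $(C_i,\ i\bmod\pi)$ determines the marks at time $i$, and hence the pair for $i-1$. There are at most $c=\pi2^{kd}$ pairs. Read backwards, their sequence enters a cycle of length at most $c$ within $c$ steps. Thus, $u$ is an $n$-lasso for any multiple $n$ of $c!$ with $n\ge m+d+c$. This $n$ does not depend on $w$. ∎

An *$n$-obstruction of height $h\ge1$* is a trace $w=x\,r_1\cdots r_h\,z$, with all blocks of length $n$, such that

$$A(xy^hz)\ne A(w),\qquad\text{where } y=r_1\cap\dots\cap r_h.$$

We call $r_1,\dots,r_h$ its *rows*.

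**Lemma 3 (Obstructions).** *If an $n$-obstruction exists, then $n$ is not good. If no number is good, then every $n$ has obstructions of arbitrarily large height.*

*Proof.* Every $n$-lasso included in an obstruction is included in $xy^hz$. The first claim follows by monotonicity.

For the second, take a trace witnessing that $cn$ is not good, where $c$ is arbitrarily large. Its length is at least $3cn$. Write it as $w=x\,r_1\cdots r_h\,zz'$, where $|z'|<n$ and the other blocks have length $n$. The word $xy^hzz'\subseteq w$ is an $n$-lasso, hence a $cn$-lasso. It therefore leads $A$ to a different state than $w$ does. As $A$ is deterministic, the states already differ before $z'$. ∎

### 4.2 Upper Bound

An obstruction may have arbitrarily many rows. We read it column by column, grouping rows that have the same endpoints in $B$.

**Lemma 4 (Column Automaton).** *There is a nondeterministic automaton $\mathcal N$ over a one-letter alphabet such that, for $n\ge1$:*

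- *if there is an $n$-obstruction of height at least $|Q|$, then $\mathcal N$ accepts length $n$;*
- *if $\mathcal N$ accepts length $n$, then there is an $n$-obstruction.*

*Its states have exponentially long descriptions. Its initial states, steps and acceptance can be checked in exponential space.*

*Proof.* Initially, $\mathcal N$ guesses and stores states $s,s'$ of $B$, a state $q\in Q$, and a non-empty set $E$ of pairs of states of $B$. The intention is that the rows lead from $s$ to $s'$, that $E$ collects their endpoints, and that $q=A(xy^h)$. A pair is *recurrent* if it lies on a cycle of the directed graph $E$. The automaton also maintains:

- a state of $B$ for block $x$, starting at the initial state;
- states of $B$ and $A$ for block $z$, starting at $s'$ and $q$;
- a set $C_e$ of states of $B$ for each $e=(a,b)\in E$, starting at $\{a\}$;
- a function $f:Q\to Q$, starting at the identity.

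In one step, it advances $x$ and $z$ along edges of $B$, and feeds the label of the edge for $z$ to $A$. For each $e\in E$, it chooses a set of edges of $B$ whose set of sources is exactly $C_e$, and replaces $C_e$ by their targets. If $e$ is not recurrent, it must choose a single edge. It then intersects the labels of all edges chosen for all $e$, and extends $f$ by the transition of $A$ on this letter.

The automaton accepts when all of the following hold:

1. Block $x$ has reached $s$.
2. $C_e=\{b\}$ for each $e=(a,b)\in E$.
3. The $A$-state for $z$ differs from the intensional part of its $B$-state.
4. $E$ is the edge set of a walk from $s$ to $s'$ of some length $h\ge|Q|$ with $f^h(\bar s)=q$.

Condition 4 is checked by guessing the walk one edge at a time, which takes exponential space.

An obstruction of height at least $|Q|$ gives an accepting run. At step $i$, choose for $e$ the $i$-th edges of the rows with endpoints $e$. A non-recurrent pair occurs only once in a walk, so it receives a single edge.

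Conversely, consider an accepting run of length $n$. Every edge chosen for $e=(a,b)$ at step $i$ is the $i$-th edge of a length-$n$ path from $a$ to $b$ that follows the choices for $e$. If $e$ is not recurrent, there is exactly one such path.

For each recurrent $e$, insert a cycle through $e$ into the walk of condition 4. Repeat it a multiple of $|Q|!$ times, often enough to accommodate all these paths. Since $h\ge|Q|$, this leaves $f^h(\bar s)$ unchanged. Now replace the pairs of the walk by paths, using each path at least once. The intersection of the resulting rows is exactly the word that was read into $f$. With $x$ and $z$, they form an obstruction. ∎

*Proof of the upper bound in Theorem 2.* Let $H$ be the number of states of $\mathcal N$. We claim that $P$ has no bounded STG iff the following holds:

> For some $1\le c\le H$, an accepting run of length divisible by $c$ visits a state that lies on a closed walk of length $c$.

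If there is no bounded STG, then $\mathcal N$ accepts length $H!$ by Lemmas 2–4. That run contains a cycle of some length $c\le H$, and $c$ divides $H!$. Conversely, repeating the closed walk shows that all large multiples of $c$ are accepted, and are therefore not good. Every number has such a multiple, so no number is good.

The condition can be checked in nondeterministic exponential space. Savitch's theorem completes the proof. ∎

### 4.3 Lower Bound

Intersecting rows overlays information that the stream provides at different times. We let each row describe a counter modulo a different number. Their overlay describes a counter with exponentially many bits.

Given $K$ and $R$, the *frame* of a vector $(\rho_1,\dots,\rho_K)$ with $0\le\rho_j<j$ is the list of its entries, repeated $R$ times. Each entry occupies a binary *field* of $\lceil\log_2K\rceil$ bits. *Frame $i$* is the frame of $(i\bmod j)_{j\le K}$. Let $F$ be the length of a frame, and let $\Lambda=\operatorname{lcm}(1,\dots,K)$.

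The next lemma follows a technique of Göller and Lohrey (2010). It uses two known results:

- Truth of prenex quantified Boolean formulas is PSPACE-complete under logspace reductions (Stockmeyer and Meyer 1973).
- Given the first $\ell$ primes and the corresponding residues of a number below their product, its binary representation is computable in logarithmic space (Chiu, Davida, and Litow 2001).

**Lemma 5 (Computing from Residues).** *Let $L\in\mathrm{EXPSPACE}$. From an input $\xi$, one can compute in polynomial time binary numbers $K\ge2$ and $R$, and Boolean circuits describing a deterministic automaton $D$ with designated alarm states. On the concatenation of frames $1,2,\dots$, the automaton reaches an alarm before frame $\Lambda$ if $\xi\in L$, and never otherwise.*

*Proof.* By padding, $\xi\in L$ is equivalent to the truth of an exponentially long quantified formula whose bits are computable in polynomial space. Let its variables be $v_1,\dots,v_\ell$, with $\ell\ge2$. Choose an exponential $K$ that exceeds the $\ell$-th prime. Then $\Lambda>2^\ell$.

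For $1\le i\le2^\ell$, every bit of $i-1$ is computable in polynomial space from the residues of $i$. View these bits as a leaf of the evaluation tree, with $v_1$ most significant. We evaluate the tree from left to right, one leaf per frame. Between frames we keep a pair $(j,\beta)$, meaning that the ancestor of the previous leaf at depth $j$ has value $\beta$. Initially $j=\ell$.

If one of the last $\ell-j$ bits of the new leaf is 1, then the leaf lies below that same ancestor, and we skip it. Otherwise, let $\beta$ be the value of the quantifier-free part at this leaf, and set $j=\ell$. Then decrease $j$ while $j>0$ and either $v_j=1$ or $\beta$ decides the $j$-th quantifier (true for $\exists$, false for $\forall$). This is correct because a right child is evaluated only if its sibling did not decide their parent. When $j=0$, stop, and raise the alarm iff $\beta$ is true.

The work for one frame takes polynomial space, and hence at most $R$ steps for a suitable exponential $R$. Automaton $D$ performs one step per copy of the list, picking out the input bit that this step needs. ∎

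*Proof of the lower bound in Theorem 2.* We construct a program that has a bounded STG iff $\xi\notin L$. This suffices because EXPSPACE is closed under complement.

A *network* consists of Boolean wires, all equal to 0 at time 0. Each non-input wire has an equation $g(t)=f(a(t-i),b(t-j))$, where $f$ is a Boolean function and $i,j\in\{0,1\}$. There is no cycle of delay 0. We use two networks of polynomial size.

**The checker.** Its inputs are $in$ and $last$. The latter is intended to be 1 exactly at multiples of $F$. Encode the start state of $D$ by all ones, and add an absorbing non-alarm state encoded by all zeros. With $\delta$ the transition circuit of $D$, let

$$\begin{aligned}
zero(t)&=\neg in(t)\wedge\big(last(t-1)\vee zero(t-1)\big),\\
state(t)&=\delta\big(state(t-1),in(t)\big)\vee\big(zero(t)\wedge last(t)\big).
\end{aligned}$$

The last disjunction is applied to every bit. A wire $alarm$ reports whether $state$ is an alarm state. Thus, $D$ is restarted after each all-zero frame that does not begin at time 1.

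For a residue vector $\varphi$, let $W_\varphi$ concatenate the frames of $((\varphi_j+i)\bmod j)_{j\le K}$ for $i=0,1,\dots$. There are finitely many such words. In each, an all-zero frame is followed by frames $1,2,\dots$. Hence, if $\xi\notin L$, the checker raises no alarm on any $W_\varphi$.

**The sampler.** It reads an event $next$, counts time modulo $F$, and holds a modulus $j$, initially 0, and a residue $\rho$. At the start of a frame, if $next$ occurs and $j<K$, it increments $j$ and sets $\rho=0$. Otherwise, if $j\ge1$, it increments $\rho$ modulo $j$.

Its outputs are wires $ban_{g,\beta}$, for $g\in\{in,last\}$ and $\beta\in\{0,1\}$. It always bans the unintended value of $last$. At positions in field $j$, it bans the value of $in$ that differs from the corresponding bit of $\rho$. It bans nothing else. Each modulus is current during at most one interval of frames. Therefore, on every stream, some $W_\varphi$ has none of its bits banned.

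**The program.** We write the sampler with NOR gates, each expressed by a rule $g(T)\leftarrow\mathsf{not}\ a(T-i),\mathsf{not}\ b(T-j)$. Each such predicate needs one node per time-point. For each checker wire $g$, we introduce predicates $g^0$ and $g^1$. We add (1) and the following rules, for all $\alpha,\beta\in\{0,1\}$, where $flip$ is a new event:

$$g^{f(\alpha,\beta)}(T)\leftarrow a^\alpha(T-i),\ b^\beta(T-j)\quad\text{for each checker equation;}\tag{2}$$

$$g^\beta(T)\leftarrow\mathsf{not}\ ban_{g,\beta}(T)\quad\text{for each checker input;}\tag{3}$$

$$g^\beta(T)\leftarrow flip(T)\quad\text{and}\quad g^\beta(T)\leftarrow\mathsf{not}\ flip(T)\quad\text{for each checker wire;}\tag{4}$$

$$quiet(T)\leftarrow first(T)\quad\text{and}\quad quiet(T)\leftarrow quiet(T-1),\ alarm^0(T).\tag{5}$$

By (4), every $g^\beta$ holds at all times, and so does $quiet$.

**Suppose that $\xi\notin L$.** For each $\varphi$, create two copies of the run of the checker on $W_\varphi$. A copy has one node for $g^\beta$ at time $t$ whenever wire $g$ has value $\beta$ at $t$. At time 1, one copy uses the first rule of (4), and the other uses the second. Afterwards, both use (2) and (3).

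As no alarm occurs, each copy supports a chain of nodes for $quiet$. On every stream, all nodes of some copy are non-empty. Add one node per time-point for each rule of (1), (4) and the sampler. By Lemma 1, the result is a bounded STG.

**Suppose that $\xi\in L$.** Let $n$ be any multiple of $F\Lambda$. We construct an $n$-obstruction of height $K$. Let $next$ occur exactly at times $jn+1$, for $1\le j\le K$. Let $flip$ occur throughout the first row and nowhere else.

The word $W_0$, given by the zero vector, has period $n$. In row $j$, the sampler bans the complement of each bit of $W_0$ in field $j$. Thus, the intersection $y$ contains no rule (4), and contains rules (3) only for the input values of the run on $W_0$.

Call a wire *determined* at $t$ if $xy^Kz$ derives for it no value other than its value in this run. At times $n<t\le(K+1)n$, the following are determined:

- the inputs;
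- a gate whose arguments are both determined;
- a disjunction with a determined argument of value 1.

Since $last(2n)=1$ and an all-zero frame starts at $2n+1$, wire $zero$ is determined throughout that frame. Hence, $state$ is determined at its end, and remains so up to time $3n$. By Lemma 5, there is then a time $t\le3n$ at which $alarm$ is determined with value 1. The atom $alarm^0(t)$ is not derived, so $quiet$ is not derived from $t$ onwards. This gives an obstruction.

No multiple of $F\Lambda$ is good, so no number is good. By Lemma 2, there is no bounded STG. ∎

## 5 Two Objects

With two objects, a chain of nodes can carry a bit through time. A stream can use this bit to compare the rules that the chain applies at two distant time-points. On periodic chains, such comparisons test whether the time-points are congruent modulo the period. We show that this suffices to simulate computation.

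**Theorem 3 (Two Objects).** *Let $\Delta$ contain $\{0,1\}$. It is undecidable whether a program has a bounded STG over $\Delta$, and the problem is $\Sigma^0_1$-complete if $\Delta$ is finite. This holds for globally stratified programs, not required to be guarded, in which:*

- *all offsets are at most 1;*
- *every intensional predicate has at most one object argument;*
- *only one predicate is recursive, and it occurs at most once in each body.*

### 5.1 Modular Machines

**Definition 5 (Modular Machine).** A *modular machine* has registers $x_1,\dots,x_r$ and a finite directed graph with an initial and a final vertex. Its edges are labelled with non-empty sets $J\subseteq\{1,\dots,r\}$.

In a run *modulo $n$*, the registers range over $\mathbb Z_n$ and start at 0. An edge $J$ may be taken only if the registers indexed by $J$ are equal, and it adds 1 to each of them. The machine *succeeds modulo $n$* if some run reaches the final vertex with all registers equal.

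These machines cannot test that two registers differ. We overcome this using idempotent powers.

**Lemma 6 (Success for All Moduli).** *From a deterministic two-counter machine $\mathcal C$, one can compute a modular machine that succeeds modulo every $n\ge1$ iff $\mathcal C$ does not halt from zero counters.*

*Proof.* Represent each variable by the difference between its register and a reference register. A singleton edge increments a variable, and incrementing every other register decrements it. To assert that a variable is 0, take an edge containing its register and the reference, and then increment each remaining register. Incrementing all registers has no effect on the variables. We may therefore write nondeterministic programs with increments, decrements and zero assertions.

Consider a loop that repeats "decrement $x$; execute the body" any number of times and then asserts $x=0$. If the body does not modify $x$, its number of executions is congruent to the initial value of $x$. With auxiliary variables, such loops implement clearing, copying, addition, subtraction and multiplication in $\mathbb Z_n$. Each routine has a completed execution, and every completed execution gives the correct result.

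Next, set $y:=x$, repeat $y:=yx$ any number of times, and assert $y^2=y$. This can be completed, since every element of a finite ring has an idempotent power. Call the result $x^\omega$. Decompose $\mathbb Z_n$ into its prime-power factors. In the factor for the prime $p$, the value $x^\omega$ is 0 if $p$ divides $x$, and 1 otherwise.

Let the halting state of $\mathcal C$ loop, so that exactly one transition applies in each configuration. We use variables $c_1,c_2$ for the counters, a variable $s_q$ for each state, a step count $i$, and a flag $a$. Initially, $a$ and the variable of the initial state are 1, and the others are 0. One *round* does the following:

1. For each transition $\tau$ from a state $q$, compute $f_\tau:=s_q\gamma_\tau$. Here $\gamma_\tau$ is $1$ if $\tau$ has no test, $1-c_j^\omega$ if it tests $c_j=0$, and $c_j^\omega$ if it tests $c_j\neq0$.
2. Set each $s_q$ to the sum of the $f_\tau$ over transitions into $q$.
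3. For each $\tau$ and $j$, add to $c_j$ the product of $f_\tau$ and the change that $\tau$ makes to counter $j$.
4. Set $i:=i+1$ and $a:=a\cdot i^\omega$, and assert $a\cdot s_{halt}=0$.

After any number of rounds, the machine may assert $a=0$, clear all variables and finish.

Consider the factor for a prime $p$. After fewer than $p$ rounds, $a=1$ and the variables encode the correct configuration of $\mathcal C$. Indeed, the counters are still below $p$, so their zero tests are simulated correctly. From round $p$ onwards, $a=0$ in this factor.

If $\mathcal C$ does not halt, the assertion in step 4 always holds in every factor, and $a=0$ after $n$ rounds. If $\mathcal C$ is in its halting state after $h\ge1$ steps, take a prime $n>h$. The machine cannot finish before round $h$, and the assertion in that round fails. ∎

### 5.2 From Machines to Programs

Let $\mathcal M$ be a machine produced by Lemma 6, with $r$ registers. A *colour* is either a pair $(j,b)$, with a *type* $j\in\{1,\dots,r\}$ and a bit $b$, or one of two *wild* colours. Each colour $a$ has an extensional predicate $edge_a$. The program $P_{\mathcal M}$ contains (1) and

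$$at(0,T)\leftarrow first(T),\ \mathsf{not}\ bad(T),\tag{6}$$

$$at(Y,T)\leftarrow at(X,T-1),\ edge_a(X,Y,T),\ \mathsf{not}\ bad(T)\quad\text{for each colour }a.\tag{7}$$

The predicate $bad$ will force the stream to describe a sequence of *actions*. An action prescribes the successors of each object $c\in\{0,1\}$ under $edge_{(j,b)}$. In the table, $[i=j]$ is 1 if $i=j$ and 0 otherwise.

| Action | Successors of $c$ |
|---|---|
| $\mathsf{idle}$ | $\{c\}$ |
| $\mathsf{mark}_i$ | $\{[i=j]\}$ |
| $\mathsf{test}_i$ | $\{c\}\cap\{[i=j]\}$ |
| $\mathsf{start}$ | $\{b\}$ |
| $\mathsf{close}_J$, with $j\in J$ | $\{0\}$ if $c=b$, and $\{0,1\}$ otherwise |
| $\mathsf{open}_J$, with $j\in J$ | $\{c\oplus b\}$ |
| $\mathsf{close}_J$ or $\mathsf{open}_J$, with $j\notin J$ | $\{c\}$ |
| $\mathsf{end}$ | $\{c\}\setminus\{b\}$ |

An action sequence is *legal* if it is a prefix of a word in

$$\mathsf{idle}\,\Big(\mathsf{idle}+\sum_i\mathsf{mark}_i\,\mathsf{test}_i\Big)^{*}\ \mathsf{start}\ \prod_{h=1}^{\ell}\big(\mathsf{idle}^*\,\mathsf{close}_{J_h}\,\mathsf{open}_{J_h}\big)\ \mathsf{idle}^*\,\mathsf{end}\ \mathsf{idle}^*.$$

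Here $J_1\cdots J_\ell$ labels a path from the initial to the final vertex of $\mathcal M$, with the equality requirements ignored. Legal sequences form a regular language. They are therefore spelled by the paths from a root in a finite graph whose vertices carry actions. We introduce one event for each vertex.

A stream is *valid through $t$* if the following hold at times $1,\dots,t$:

- Exactly one vertex event occurs at each time, and these events follow a path from the root.
- Each $edge_{(j,b)}$ is exactly the relation prescribed by the current action.
- One wild relation is $\{0,1\}^2$ and the other is empty.

Non-recursive rules can define $bad$ so that the stream is valid through $t$ iff $bad$ is false at $1,\dots,t$. Objects other than 0 and 1 are detected by negating a predicate with rules $bit(0,T)\leftarrow$ and $bit(1,T)\leftarrow$. Every other violation is a Boolean combination of $first$ and finitely many ground events at two consecutive time-points. It can be written as rules using disjunctive normal form.

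The program has the form required by Theorem 3. For $t\ge2$, the wild colours ensure that both $at(0,t)$ and $at(1,t)$ hold if the stream is valid through $t$. No other $at$ facts hold at such times.

**Lemma 7 (Reduction).** *$P_{\mathcal M}$ has a bounded STG over $\Delta$ iff $\mathcal M$ fails to succeed modulo some $n$.*

*Proof.* **Suppose that $\mathcal M$ fails modulo $n$.** For each type $j$ and each function $\beta:\mathbb Z_n\to\{0,1\}$, create a chain of nodes. It starts with (6) at time 1 and uses (7) with colour $(j,\beta(t))$ at each time $t\ge2$. Give every chain node two additional children, one for each wild colour. The non-recursive predicates need boundedly many nodes per time-point.

It suffices to show that, whenever the stream is valid through $t$, some chain is non-empty at $t$. If the stream is still valid at $t+1$, a wild child of that chain then holds both $at$ facts.

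All chains are non-empty before $\mathsf{end}$. Indeed, $\mathsf{mark}_i\,\mathsf{test}_i$ does not empty a chain of constant type, and the other actions before $\mathsf{end}$ give every object a successor. After $\mathsf{end}$, the objects in a chain do not change.

Suppose, for a contradiction, that $\mathsf{end}$ empties all chains. The set $\{0,1\}$ is preserved by $\mathsf{idle}$, $\mathsf{close}$ and $\mathsf{open}$, and is not emptied by $\mathsf{end}$. So no chain holds both objects between $\mathsf{start}$ and $\mathsf{end}$.

Let $t_0$ be the time of $\mathsf{start}$. Let $\tau_j$ be the most recent time of $\mathsf{start}$ or of an action $\mathsf{open}_J$ with $j\in J$. By induction, chain $(j,\beta)$ holds exactly $\beta(\tau_j)$ just before each $\mathsf{close}_J$ with $j\in J$, and just before $\mathsf{end}$. At the time $t$ of such an action, we must have $\beta(t)=\beta(\tau_j)$. Otherwise, the chain would acquire both objects or survive $\mathsf{end}$. As this holds for every $\beta$, we obtain $t\equiv\tau_j\pmod n$.

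Put $x_j=(\tau_j-t_0)\bmod n$. At each $\mathsf{close}_J$, the registers indexed by $J$ are equal, and the following $\mathsf{open}_J$ increments them. At $\mathsf{end}$, all registers are equal. This is a successful run modulo $n$, a contradiction.

**Suppose that $\mathcal M$ succeeds modulo every $n$.** A bounded STG over $\Delta$ would also be one over $\{0,1\}$. By Theorem 1, there would be a periodic STG over $\{0,1\}$, with parameters $m\ge2$ and $\pi$.

Consider the partial map that sends the number of an $at$ node at time $m+(i+1)\pi$ to the number of its $at$ ancestor at time $m+i\pi$. It does not depend on $i\ge0$. Some power $\psi$ of this map, say the $c$-th, is idempotent. Put $n=c\pi$.

Each fixed point of $\psi$ defines an infinite chain from time $m$ whose colours have period $n$. Call these finitely many chains *principal*. A non-empty $at$ node has non-empty ancestors back to time 1, since (6) fires only there. If the node lies at time $m+(i+1)n$, the number of its ancestor at $m+in$ is in the image of $\psi$. That ancestor therefore lies on a principal chain.

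It now suffices to construct an everywhere valid stream that empties all principal chains. On such a stream, the graph eventually misses a true $at$ fact.

Use $\mathsf{idle}$ up to time $m$. Then treat the principal chains one at a time:

- If a chain uses a wild colour, wait for an occurrence and make that wild relation empty.
- Otherwise, if its type is not constant, wait until it has a type $i$ followed by a different type. Use $\mathsf{mark}_i\,\mathsf{test}_i$ at these two times.

Either step empties the chain. Each remaining chain has colours $(j,\beta(t))$ for a fixed $j$ and a function $\beta$ on $\mathbb Z_n$.

Use $\mathsf{start}$ at some later time $t_0$, and follow a successful run of $\mathcal M$ modulo $n$. We maintain that each remaining chain $(j,\beta)$ holds no object other than $\beta(t_0+x_j)$. This is true after $\mathsf{start}$.

For an edge $J$ of the run, let $x$ be the common value of its registers. Wait until a time $t\equiv t_0+x\pmod n$. Use $\mathsf{close}_J$ at $t$ and $\mathsf{open}_J$ at $t+1$. A chain with type in $J$ then holds at most the object 0 at $t$, and at most $\beta(t+1)$ at $t+1$. The other chains are unchanged, so the invariant is preserved.

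At the end of the run, all registers have one value $x$. Use $\mathsf{end}$ at a time congruent to $t_0+x$, which empties every remaining chain. Use $\mathsf{idle}$ forever after. ∎

*Proof of Theorem 3.* By Lemmas 6 and 7, $\mathcal C$ halts iff $P_{\mathcal M}$ has a bounded STG over $\Delta$. Halting of two-counter machines from zero counters is $\Sigma^0_1$-complete (Minsky 1967). For finite $\Delta$, membership in $\Sigma^0_1$ follows by trying $k=1,2,\dots$ in Theorem 1. ∎

**Corollary 1 (No Computable Width Bound).** *Among programs that have a bounded STG over $\{0,1\}$, the least width is not bounded by any computable function of the program size.*

*Proof.* Such a bound, together with Theorem 1, would contradict Theorem 3. ∎

## 6 Summary, Related and Further Work

We studied when a program has a single STG that stays bounded under forgetting. Over finitely many objects, this amounts to having a periodic plan. The problem is EXPSPACE-complete for one object with unary offsets, undecidable for two objects, and decidable for guarded programs over any finite set of objects. These results concern plans fixed in advance. They do not constrain an engine that restructures its graph according to the events it has read.

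The closest work is that of Mantenoglou (2026), which introduces STGs and forgetting but does not study width. Tsamoura et al. (2021) relate finite instance-independent trigger graphs to boundedness. Datalog boundedness is undecidable in general (Gaifman et al. 1993) and decidable for monadic programs (Cosmadakis et al. 1988). Its undecidability depends on arbitrarily large domains, whereas Theorem 3 uses two objects. Bounded width also permits derivations of unbounded depth, as Example 2 shows.

Other static analyses of Temporal Datalog include window validity, where fixing the objects restores decidability (Ronca et al. 2018), and the classification of linear monadic queries by data complexity (Artale et al. 2025). These concern the stored history and the cost of answering a query. Example 1 shows that neither controls the width of an STG.

In automata theory, width (Kuperberg and Majumdar 2019) and explorability (Hazard, Idir, and Kuperberg 2024) count the runs that must be followed to find an accepting one. Explorability on finite words is EXPTIME-complete, through its connection with population control (Bertrand et al. 2019). There, runs are extended in response to the input. The chains of an STG are chosen before any input is seen, and this is what our reductions exploit.

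Several ingredients of our proofs come from earlier work. Lemma 5 combines residue conversion with a bottleneck computation (Cai and Furst 1991), following Göller and Lohrey (2010) and Göller et al. (2010). Its tree evaluation is the classical small-space method for formulas (Lynch 1977). Representing counters by offsets between periodically reset clocks resembles the undecidability proof for parametric timed automata (Alur, Henzinger, and Vardi 1993). In our setting, the program has no parameter, and the modulus is the period of the plan.

Our lower bounds use negation. The exact complexity for negation-free programs remains open. So does the question of which growth rates can occur when no bounded STG exists.

## References

Alur, R.; Henzinger, T. A.; and Vardi, M. Y. 1993. Parametric real-time reasoning. *STOC*.

Artale, A.; Gnatenko, A.; Ryzhikov, V.; and Zakharyaschev, M. 2025. On deciding the data complexity of answering linear monadic Datalog queries with LTL operators. arXiv:2501.13762.

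Bertrand, N.; Dewaskar, M.; Genest, B.; Gimbert, H.; and Godbole, A. A. 2019. Controlling a population. *Logical Methods in Computer Science* 15(3).

Cai, J.-Y., and Furst, M. 1991. PSPACE survives constant-width bottlenecks. *International Journal of Foundations of Computer Science* 2(1).

Chiu, A.; Davida, G.; and Litow, B. 2001. Division in logspace-uniform NC¹. *RAIRO Theoretical Informatics and Applications* 35(3).

Cosmadakis, S.; Gaifman, H.; Kanellakis, P.; and Vardi, M. Y. 1988. Decidable optimization problems for database logic programs. *STOC*.

Gaifman, H.; Mairson, H.; Sagiv, Y.; and Vardi, M. Y. 1993. Undecidable optimization problems for database logic programs. *Journal of the ACM* 40(3).

Göller, S.; Haase, C.; Ouaknine, J.; and Worrell, J. 2010. Model checking succinct and parametric one-counter automata. *ICALP*.

Göller, S., and Lohrey, M. 2010. Branching-time model checking of one-counter processes. *STACS*.

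Hazard, E.; Idir, O.; and Kuperberg, D. 2024. Explorable parity automata. arXiv:2410.23187.

Kuperberg, D., and Majumdar, A. 2019. Computing the width of non-deterministic automata. *Logical Methods in Computer Science* 15(4).

Lynch, N. 1977. Log space recognition and translation of parenthesis languages. *Journal of the ACM* 24(4).

Mantenoglou, P. 2026. Efficient Temporal Datalog materialisation for composite event recognition. arXiv:2605.02488.

Minsky, M. 1967. *Computation: Finite and Infinite Machines*. Prentice-Hall.

Ronca, A.; Kaminski, M.; Cuenca Grau, B.; and Horrocks, I. 2018. The window validity problem in rule-based stream reasoning. *KR*.

Stockmeyer, L., and Meyer, A. 1973. Word problems requiring exponential time. *STOC*.

Tsamoura, E.; Carral, D.; Malizia, E.; and Urbani, J. 2021. Materializing knowledge bases via trigger graphs. *PVLDB* 14(6).
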